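\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bA}{\mathbf A}
\newcommand{\bC}{\mathbf C}
\newcommand{\bM}{\mathbf M}
\newcommand{\bPhi}{\mathbf\Phi}
\newcommand{\bb}{\mathbf b}
\newcommand{\IC}{\mathbb C}
\newcommand{\IF}{\mathbb F}
\newcommand{\IN}{\mathbb N}
\newcommand{\IR}{\mathbb R}
\newcommand{\IT}{\mathbb T}
\newcommand{\IZ}{\mathbb Z}
\newcommand{\cO}{\mathcal O}
\newcommand{\cT}{\mathcal T}
\newcommand{\ep}{\varepsilon}

\begin{document}

\title[Uniform recovery from the response matrix]{Uniform Recovery of Nearly $n^2$ Scatterers with a Designed Array of $n$ Antennas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
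Response matrix imaging with $n$ antennas is studied in the paraxial Born model, for point scatterers on a lattice of $m$ sites. Fannjiang, Yan and Strohmer showed that Basis Pursuit recovers nearly $n^2$ random scatterers, while their guarantee for all scatterers stops at order $n$. For $n^2\le m\le n^\alpha$, with $\alpha$ fixed and $n$ large, we construct an array of Rayleigh aperture for which Basis Pursuit stably recovers every scene of at most $n^2/(\ln n)^C$ scatterers, where $C$ is an absolute constant. Half of the antennas are random and half are at designed positions. The bound is optimal up to the power of the logarithm.

We also show that, for $n^3\le m\le n^\alpha$, no array has the restricted isometry property beyond order $n^2/(\ln m)^2$.
\end{abstract}

\maketitle

\section{Introduction}

An array of $n$ antennas, each of which transmits in turn while all of them listen, records an $n\times n$ response matrix. For weak point scatterers on a lattice of $m$ sites the data have the form $Y=\bA X$, where $X\in\IC^m$ lists the scattering amplitudes. If $m\gg n^2$ and only $s$ amplitudes are nonzero, the standard reconstruction is Basis Pursuit (BP),
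\begin{equation}\label{BP}
\min\|X'\|_1\qquad\text{s.t.}\quad\|\bA X'-Y\|_2\le\eta,\tag{L1}
\end{equation}
with $\eta=0$ for exact data. We ask how large $s$ can be if one array has to recover \emph{every} scene of $s$ scatterers.

Fannjiang, Yan and Strohmer \cite[Result B(i)]{FYS} gave two bounds for randomly placed antennas. Scenes with random support and random phases are recovered up to sparsity of order $n^2/(\ln m)^2$. All scenes are recovered up to sparsity of order $n$, apart from a logarithm. They pointed out that the restricted isometry property (RIP), the usual source of guarantees for all scenes, did not appear to give the quadratic rate.

H\"ugel, Rauhut and Strohmer \cite{HRS} extended the quadratic rate to any one scene fixed before the array is drawn, and left the RIP open. The uniform guarantee of Rossi, Haimovich and Eldar \cite{RHE} for separate transmit and receive arrays rests on coherence, so it too stops at the square root of the number of data. A quadratic RIP is known for related product matrices with independent columns \cite{FJ}, but these do not arise from antenna positions. Arrays with a contiguous sum co-array \cite{RK} identify order $n^2$ scatterers algebraically, but they resolve only order $n^2$ cells.

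The difficulty is a shortage of randomness. An array is described by about $n\ln m$ bits, far too few for a union bound over supports of size close to $n^2$. We get around this by designing half of the array. Linear combinations of the designed transmitters form beams, and each beam illuminates a small part of the lattice. For every scene, almost every scatterer lies in some beam that contains only about a $1/n$ fraction of the scene. The random half of the array then has to recover only about $n$ scatterers at a time, which it can do uniformly.

Splitting a sparse vector by an extractor or an expander, and measuring each part with a smaller matrix, is an idea of Indyk \cite{Ind} and of Guruswami, Lee and Razborov \cite{GLR}. Cheraghchi and Indyk \cite{CI} used $\IF_2$-linear condensers to split a Walsh--Hadamard spectrum. Hashing by dilation and filtering is standard in sparse Fourier algorithms \cite{GGIMS}, and deterministic versions based on pairwise collisions lose a square \cite{Iwe}.

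The new ingredient here is a disperser made of homomorphisms from $\IZ$ to a torus of very low dimension. It has polylogarithmically many members and loses only a polylogarithmic factor (Theorem \ref{thm:disp}). Extractors with logarithmic seed length have long been known for sources of constant entropy rate \cite{Zuc}. They are not homomorphisms, however, and that is the property which lets few antennas form the beams.

Section \ref{sec:form} fixes the model and summarizes the results. Section \ref{sec:rm} constructs the array and derives the recovery theorem from the dispersion estimate, which is proved in Section \ref{sec:disp}. Section \ref{sec:lim} gives limits valid for every array. Appendix \ref{app:rip} states the one fact about random antennas that we import.

\section{Problem formulation and main results}\label{sec:form}

We use the model of \cite{FYS}. The antennas lie in the square $[0,A]^2$ of the plane $z=0$. The scatterers lie among the $m$ sites
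\[
\mathbf r_j=(j_1\ell,j_2\ell,z_0),\qquad 0\le j_1,j_2<\sqrt m,\qquad j=j_1+\sqrt m\,j_2,
\]
where $m$ is a perfect square. At wavelength $\lambda=2\pi/\omega$, the paraxial Green function between $(x,y,z_0)$ and $(\xi_1,\xi_2,0)$ is
\[
G=\frac{e^{i\omega z_0}}{4\pi z_0}\exp\Big(\frac{i\omega}{2z_0}\big[(x-\xi_1)^2+(y-\xi_2)^2\big]\Big).
\]
In the Born approximation, the echo of a scatterer is its amplitude times the product of the outgoing and returning Green functions.

Write $e(t)=e^{2\pi it}$ and $\rho=\lambda z_0/(\ell A)$. Describe an antenna by its rescaled position $\bb=\ell(\xi_1,\xi_2)/(\lambda z_0)\in[0,1/\rho]^2$, and put
\[
\phi_\bb(j)=e(-j_1b_1-j_2b_2).
\]
The quadratic phases in $G$ multiply rows and columns by numbers of modulus one, which affects nothing below. Hence the sensing matrix for response matrix (RM) imaging, normalized to have unit columns, can be taken to be
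\begin{equation}\label{ARM}
\bA=\Big[\tfrac1n\,\phi_{\bb_i}(j)\,\phi_{\bb_l}(j)\Big]_{(i,l),\,j}\in\IC^{n^2\times m}.
\end{equation}

The \emph{sensor ensemble} consists of independent uniform points of the aperture. The aperture condition of \cite{FYS} is
\begin{equation}\label{aperture}
1/\rho\in\IN,
\end{equation}
and $\rho=1$ is the Rayleigh aperture. Any larger square contains one with $\rho=1$.

Our main result is the following; Theorem \ref{thm:main} is the full statement.

\medskip
\noindent{\bf Result A.} {\em Assume \eqref{aperture} and $n^2\le m\le n^\alpha$, with $\alpha$ fixed and $n$ large. Put half of the antennas at suitable fixed positions and draw the rest from the sensor ensemble. Then, with probability at least $1-1/m$, BP recovers {\bf all} scenes of sparsity up to $n^2/(\ln n)^C$, and recovery is stable. The constant $C$ is absolute.}
\medskip

The second result says how much room is left (Theorem \ref{thm:lim}). Part (i) is a direct consequence of a known bound \cite{FPRU}. Part (ii) uses the product form of \eqref{ARM}.

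\medskip
\noindent{\bf Result B.} {\em Let $n^3\le m\le n^\alpha$, with $\alpha$ fixed and $n$ large. For every array of $n$ antennas, in any aperture:

{\bf (i)} BP cannot recover all scenes of sparsity beyond $\cO(n^2/\ln m)$;

{\bf (ii)} the RIP fails beyond order $\cO(n^2/(\ln m)^2)$.}
\medskip

Thus, on such lattices, the best possible guarantee for all scenes is $n^2$ up to a power of $\ln n$. Moreover, no proof of the RIP for \eqref{ARM} can remove the log-square factor of \cite{FYS}.

Throughout, $L=\ln n$. We write $Z_S$ for the restriction of a vector $Z$ to a set $S$, and $\sigma_s(X)=\min_{|S|\le s}\|X_{S^c}\|_1$. Products of vectors are taken entrywise. The phrase ``$n$ large'' means $n\ge n_0(\alpha)$.

\section{Response matrix imaging}\label{sec:rm}

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\alpha\ge2$, let $n$ be large, let $n^2\le m\le n^\alpha$, and assume \eqref{aperture}. Then there are $\lceil n/2\rceil$ distinct fixed positions in the aperture such that, if the other $\lfloor n/2\rfloor$ antennas are drawn from the sensor ensemble, the following holds with probability at least $1-1/m$.

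For all $s\le n^2/L^C$, all $X\in\IC^m$, all $\eta\geq 0$ and all $Y$ with $\|Y-\bA X\|_2\le\eta$, every solution $\hat X$ of \eqref{BP} satisfies
\begin{equation}\label{error}
\|\hat X-X\|_1\le4\sigma_s(X)+2n\eta .
\end{equation}
In particular, every $X$ with at most $n^2/L^C$ nonzero entries is the unique solution of BP with exact data.
\end{theorem}

\begin{remark}
The RIP would give \eqref{error} with a noise term of order $\sqrt s\,\eta$ \cite[Chapter 6]{FR}. At the largest admissible $s$, our noise term differs from this by a power of $L$.
\end{remark}

The proof has two components. Let $\IT=\IR/\IZ$. For $Q\in\IN$, the \emph{$Q$-cells} of $\IT^r$ are the $Q^r$ half-open cubes of side $1/Q$ with corners in $(Q^{-1}\IZ/\IZ)^r$. For $S\subset\IZ$ and $\theta\in\IT^r$ let $S\theta=\{j\theta:j\in S\}$.

\begin{theorem}[Dispersion estimate]\label{thm:disp}
There is an absolute constant $C_0$ with the following property. For $\alpha\geq 2$, $n$ large and $m\le n^\alpha$, there are a positive integer $R\le(\ln L)^{2/3}$ and a set $\Theta\subset\IT^R$ with $|\Theta|\le L^{C_0}$ such that the following holds. If $Q\in\IN$, $K=Q^R\le n$, and $S\subset\{0,\dots,m-1\}$ has at least $n^{1/3}K$ elements, then $S\theta$ meets at least $K/L^{C_0}$ of the $Q$-cells for some $\theta\in\Theta$.
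\end{theorem}

\begin{theorem}[Null space bound]\label{thm:nsp}
Let $C=3C_0+10$. Under the assumptions of Theorem \ref{thm:main}, the fixed positions can be chosen so that, with probability at least $1-1/m$,
\begin{equation}\label{nsp}
\|Z_S\|_1\le\tfrac14\big(\|Z\|_1+n\|\bA Z\|_2\big)
\end{equation}
for all $Z\in\IC^m$ and all $S$ with $|S|\le n^2/L^C$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $Z=\hat X-X$, and let $S$ carry the $s$ largest entries of $X$. Since $\|\hat X\|_1\le\|X\|_1$, we have $\|Z_{S^c}\|_1\le\|Z_S\|_1+2\sigma_s(X)$. Also $\|\bA Z\|_2\le2\eta$. By \eqref{nsp},
\[
\|Z\|_1\le2\|Z_S\|_1+2\sigma_s(X)\le\tfrac12\|Z\|_1+n\eta+2\sigma_s(X),
\]
which is \eqref{error}.
\end{proof}

\subsection{The array}\label{sec:array}
For $t\in\IT$, an antenna at $\bb(t)=(\{t\},\{\sqrt m\,t\})\in[0,1)^2$ has
\[
\phi_{\bb(t)}(j)=e(-jt).
\]
Take $R$ and $\Theta$ from Theorem \ref{thm:disp} and set $P=L^{C_0}$. For $n$ large, $(32R)^R\le L$. Define
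\[
Q_1=\Big\lfloor\Big(\frac n{2LP}\Big)^{1/R}\Big\rfloor,\qquad K_1=Q_1^R,\qquad\text{so that}\quad\frac n{2L^2P}\le K_1\le\frac n{2LP}.
\]
Place one antenna at
\begin{equation}\label{positions}
\bb(\nu\cdot\theta)\qquad\text{for each }\theta\in\Theta\text{ and each }\nu\in\IZ^R\text{ with }\|\nu\|_\infty<Q_1 .
\end{equation}
This uses at most $P2^RK_1\le n/2$ antennas. The remaining fixed antennas go anywhere in the aperture. For now, antennas with the same position are counted separately; they will be moved apart at the end.

Let $n_1=\lfloor n/2\rfloor$, and let $\bPhi=n_1^{-1/2}[\phi_\bb(j)]$ be the $n_1\times m$ matrix of the random antennas. By Appendix \ref{app:rip}, with probability at least $1-1/m$,
\begin{equation}\label{inner}
\|V\|_2\le2\|\bPhi V\|_2+3\|V\|_1/\sqrt{s_1}\quad\text{for all }V\in\IC^m,\qquad s_1=\lfloor n/L^5\rfloor .
\end{equation}
We assume \eqref{inner} from now on. Nothing else about the random antennas is used.

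\subsection{Proof of Theorem \ref{thm:nsp}: null space bound}
Fix $Z\ne0$ and put $\Gamma=\|Z\|_1+n\|\bA Z\|_2$. For $(\theta,\nu)$ as in \eqref{positions} let
\[
Y_{\theta,\nu}=\bPhi\big(Z_j\,e(-j\nu\cdot\theta)\big)_j .
\]
Up to the factor $n/\sqrt{n_1}$, this is the part of $\bA Z$ sent by the antenna $(\theta,\nu)$ and received by the random antennas. Therefore
\begin{equation}\label{data}
\sum_{\theta,\nu}\|Y_{\theta,\nu}\|_2^2\le3n\|\bA Z\|_2^2 .
\end{equation}

\begin{lemma}\label{lem:scale}
For each integer $1\le Q\le Q_1$, with $K=Q^R$, there is a set $W$ such that
\[
|W|<n^{1/3}K\qquad\text{and}\qquad\|Z_{W^c}\|_2\le\frac{6L^3P\,\Gamma}{\sqrt{nK}} .
\]
\end{lemma}

\begin{proof}
The Fej\'er kernel $F(t)=\big(\sin\pi Qt\,/\,(Q\sin\pi t)\big)^2$ exceeds $1/3$ for $|t|\le1/(2Q)$. For $\theta\in\Theta$ and a $Q$-cell with centre $c$, define the beam
\[
w_{\theta,c}(j)=\prod_{a=1}^RF(c_a-j\theta_a)=\sum_{\|\nu\|_\infty<Q}f_\nu\,e(\nu\cdot c)\,e(-j\nu\cdot\theta),
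\]
where $f_\nu=K^{-1}\prod_a(1-|\nu_a|/Q)$. The beams are nonnegative and $\sum_cw_{\theta,c}=1$. Moreover $w_{\theta,c}(j)\ge3^{-R}$ when $j\theta$ lies in the cell of $c$.

We have $\bPhi(Zw_{\theta,c})=\sum_\nu f_\nu e(\nu\cdot c)Y_{\theta,\nu}$. In each residue class of $\nu$ modulo $Q$, the $f_\nu$ sum to $1/K$. Parseval's identity on $(\IZ/Q\IZ)^R$, followed by the Cauchy--Schwarz inequality in each class, gives
\begin{equation}\label{parseval}
\sum_c\|\bPhi(Zw_{\theta,c})\|_2^2\le\sum_\nu f_\nu\|Y_{\theta,\nu}\|_2^2\le\frac1K\sum_\nu\|Y_{\theta,\nu}\|_2^2 .
\end{equation}

Call $(\theta,c)$ \emph{heavy} if $\|Zw_{\theta,c}\|_1>P\|Z\|_1/K$, and \emph{light} otherwise. Since $\sum_c\|Zw_{\theta,c}\|_1=\|Z\|_1$, each $\theta$ has fewer than $K/P$ heavy cells. Let $W$ be the set of $j$ such that $j\theta$ lies in a heavy cell for every $\theta\in\Theta$. Theorem \ref{thm:disp} forces $|W|<n^{1/3}K$.

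Every $j\notin W$ has $w_{\theta,c}(j)\ge3^{-R}$ for some light pair. Apply \eqref{inner} to each $Zw_{\theta,c}$, and then use \eqref{data}, \eqref{parseval}, $|\Theta|\le P$ and $9^R\le L$:
\begin{align*}
\|Z_{W^c}\|_2^2&\le9^R\sum_{\rm light}\Big(8\|\bPhi(Zw_{\theta,c})\|_2^2+\frac{18}{s_1}\|Zw_{\theta,c}\|_1^2\Big)\\
&\le L\Big(\frac{24n}K\|\bA Z\|_2^2+\frac{18P^2}{s_1K}\|Z\|_1^2\Big)\le\frac{36L^6P^2\,\Gamma^2}{nK}.\qedhere
\end{align*}
\end{proof}

Apply the lemma with $Q_1$ and with $Q_2=\lfloor n^{1/(2R)}\rfloor\le Q_1$, noting that $\sqrt n/L\le Q_2^R\le\sqrt n$. We obtain sets with $|W_1|<n^{4/3}$ and $|W_2|<n^{5/6}$. Also $\bPhi Z=Y_{\theta,0}$, so \eqref{inner} and \eqref{data} give $\|Z\|_2\le n^{-1/2+o(1)}\Gamma$.

Let $|S|\le n^2/L^C=n^2/(L^{10}P^3)$. By the Cauchy--Schwarz inequality,
\begin{align*}
\|Z_{S\setminus W_1}\|_1&\le\sqrt{|S|}\cdot9L^4P^{3/2}\,\Gamma/n\le9\Gamma/L,\\
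\|Z_{W_1\setminus W_2}\|_1&\le n^{2/3}\cdot n^{-3/4+o(1)}\,\Gamma,\\
\|Z_{W_2}\|_1&\le n^{5/12}\cdot n^{-1/2+o(1)}\,\Gamma .
\end{align*}
These three sets cover $S$, and the $o(1)$ terms do not depend on $Z$ or $S$. Hence $\|Z_S\|_1\le\Gamma/8$ for $n$ large.

Finally, move the fixed antennas inside the aperture so that they become distinct. If the displacements are small enough, the new matrix $\bA'$ satisfies $n\|(\bA-\bA')Z\|_2\le\|Z\|_1$ for all $Z$, wherever the random antennas are. Then $\Gamma\le2(\|Z\|_1+n\|\bA'Z\|_2)$, and \eqref{nsp} holds for $\bA'$. \qed

\section{Proof of Theorem \ref{thm:disp}: dispersion estimate}\label{sec:disp}

We think of a point of $\IT^r$ as $r$ streams of digits. A set is small when many digits of its points can be predicted. Multiplying the coordinates by powers of the base shifts the streams against one another, and after a suitable shift the predictable digits seldom line up. An integer matrix with slightly fewer rows than columns then removes their effect. Each such round raises the relative deficiency of the set to the fourth power. The logarithms of the numbers of choices in successive rounds grow almost geometrically, so the total number of choices stays polylogarithmic.

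The argument uses several ideas from the theory of extractors. These are universal hashing \cite{ILL}, the use of one hash function for all blocks of a block source \cite{CG,NZ}, compression by next-symbol predictors \cite{Tre,TZS}, and small sets of shifts with prescribed Fourier coefficients, as in \cite{AR}.

\subsection{Deficiency}
Distances on $\IT^r$ are measured in the maximum norm. For a finite nonempty $E\subset\IT^r$ and $k>0$, define the \emph{deficiency}
\[
D_k(E)=-\ln\operatorname{vol}\{y\in\IT^r:\operatorname{dist}(y,E)\le e^{-k}\}.
\]
It does not increase when $k$ is lowered or when coordinates are deleted.

\begin{definition}
A finite set $\Theta\subset\IT^r$ is an \emph{$(N,k,\ep)$-disperser of rank $r$} if every $S\subset\{0,\dots,m-1\}$ with $|S|\ge N$ has $D_k(S\theta)\le\ep k$ for some $\theta\in\Theta$.
\end{definition}

For an integer matrix $\bM$ we have $\bM(S\theta)=S(\bM\theta)$. Families of integer matrices that lower the deficiency of arbitrary sets therefore turn dispersers into better ones.

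Let $E_Q$ be the set of points of the grid $(Q^{-1}\IZ/\IZ)^r$ within distance $2/Q$ of $E$. Comparing $Q$-cells with their corners gives two facts.
\begin{itemize}
\item[(G1)] If $Q\le e^k$, then $|E_Q|\ge Q^re^{-D_k(E)}$.
\item[(G2)] If $H$ distinct grid points lie within distance $b/Q$ of $E$, and $e^k\le Q/(b+1)$, then $D_k(E)\le\ln(Q^r/H)$.
\end{itemize}

\begin{lemma}[Splitting]\label{lem:split}
Let $q\in\IN$ and $k>3q$. There is an integer $qr\times r$ matrix $\bM$ with $D_{k/q-3}(\bM E)\le D_k(E)$ for all $E\subset\IT^r$.
\end{lemma}

\begin{proof}
Let $Q=\lfloor e^{k/q}\rfloor$ and $\bM x=(x,Qx,\dots,Q^{q-1}x)$. The base-$Q$ digits of a point of $E_{Q^q}$, divided by $Q$, form a point of $(Q^{-1}\IZ/\IZ)^{qr}$ within $3/Q$ of $\bM E$. Different points have different digits. Apply (G1) and (G2), using $e^{k/q-3}\le Q/4$.
\end{proof}

\begin{lemma}[Concatenation]\label{lem:cat}
Let $\Theta$ be an $(N,k,\ep)$-disperser of rank $r$, and let $J,Q\in\IN$ with $Q\le e^k$. If $|S|\ge N(2|\Theta|Q^r)^{J-1}$, then for some $\theta\in\Theta^J$ the set $S\theta$ meets at least
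\[
\big(3^{-r}e^{-\ep k}Q^r\big)^J\,|\Theta|^{-J^2}
\]
of the $Q$-cells of $\IT^{rJ}$.
\end{lemma}

\begin{proof}
Put $H=3^{-r}e^{-\ep k}Q^r$. The $1/Q$-neighbourhood of a cell has volume at most $(3/Q)^r$. So every set of at least $N$ integers meets at least $H$ cells under some $\theta\in\Theta$. This settles $J=1$.

Let $J\ge2$. Call a cell \emph{rich for $\theta$} if it contains $j\theta$ for at least $|S|/(2|\Theta|Q^r)$ elements $j\in S$. Delete each $j$ that falls in a cell that is not rich, for some $\theta\in\Theta$. At least $|S|/2\ge N$ elements remain, so some $\theta_1$ has at least $H$ rich cells.

Apply the induction hypothesis to the part of $S$ in each of these cells. One element of $\Theta^{J-1}$ serves at least $H|\Theta|^{1-J}$ of them. Together with $\theta_1$, it gives at least $H^J|\Theta|^{1-J-(J-1)^2}\ge H^J|\Theta|^{-J^2}$ cells.
\end{proof}

\subsection{Shifting and mixing digits}

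\begin{lemma}\label{lem:shift}
Let $1\le h<d$ be integers and $0<\gamma<1$. There is a multiset $\cT\subset\{0,\dots,h-1\}$ with $|\cT|\le9\gamma^{-2}\ln(4d)$ and the following property. Let $B_1,\dots,B_u\subset\{1,\dots,d\}$ have size at most $\beta h$, where $\beta\le1$. Then, for $\tau_1,\dots,\tau_u$ independent and uniform in $\cT$,
\[
\mathbb E\,\#\{1\le i\le d-h:\ i+\tau_a\in B_a\text{ for all }a\}\le(\beta^u+u\gamma)\,d .
\]
\end{lemma}

\begin{proof}
Draw $\lfloor9\gamma^{-2}\ln(4d)\rfloor$ independent uniform elements of $\{0,\dots,h-1\}$. By Hoeffding's inequality, with positive probability every Fourier coefficient on $\IZ/d\IZ$ of their empirical distribution is within $\gamma$ of its expectation. Fix such a sample as $\cT$. For $U\subset\{1,\dots,d-h\}$ and $|B|\le\beta h$, Parseval's identity gives
\[
\mathbb E\,\#\{i\in U:i+\tau\in B\}\le\frac{|U||B|}h+\gamma\sqrt{|U||B|}\le\beta|U|+\gamma d .
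\]
Apply this to $\tau_1,\dots,\tau_u$ in turn.
\end{proof}

The next lemma is the core of the construction. Its parameters are
\begin{itemize}
\item integers $g>g'\ge1$ and $q\ge1$, with $r=qg$, and a prime $p\ge4g$;
\item integers $h\ge1$ and $d\ge h+3$, and numbers $\beta,\gamma,\kappa\in(0,1)$;
\item an integer $u$ with $1\le u\le g-(g'+1)/\kappa$.
\end{itemize}
Let $\cT$ be given by Lemma \ref{lem:shift}. Divide the $r$ coordinates into $q$ groups of $g$. For $\tau\in\cT^g$ and $\bC\in\{0,\dots,p-1\}^{g'\times g}$, let $\bM_{\tau,\bC}$ be the $qg'\times r$ matrix that acts on each group by
\[
\bC\operatorname{diag}(p^{\tau_1},\dots,p^{\tau_g}).
\]
For any coordinate $a$, we write $\tau_a$ for the shift attached to its place in its group.

A point $x\in(p^{-d}\IZ/\IZ)^r$ has digits $x_{a,i}\in\{0,\dots,p-1\}$, with $x_a=\sum_{i=1}^dx_{a,i}p^{-i}$. A \emph{predictor} assigns to each $(a,i)$ a list of digits. The list may depend on the coordinates of $x$ other than $x_a$, and on the digits $x_{a,i'}$ with $i'>i$. Let $B_a(x)$ be the set of positions $i$ at which $x_{a,i}$ belongs to its list.

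\begin{lemma}\label{lem:core}
For every $E\subset\IT^r$ there is a predictor, with lists of size at most $|\cT|^gp^\kappa$, that has the following property. If some $x\in E_{p^d}$ has $|B_a(x)|\le\beta h$ for all $a$, then for some $\tau$ and $\bC$,
\begin{equation}\label{core}
D_{k'}(\bM_{\tau,\bC}E)\le rd\ln p\,\Big[\binom gu(\beta^u+u\gamma)+\frac1p\Big],\qquad k'=(d-h-2)\ln p .
\end{equation}
\end{lemma}

\begin{proof}
Put $d'=d-h$. In Steps 1 and 2 we fix $\tau$.

\smallskip\noindent\emph{Step 1: a tree.}
To $x\in E_{p^d}$ attach a word of $qd'$ blocks in $\IF_p^g$. The block of a group at time $i\in\{1,\dots,d'\}$ is $(x_{a,i+\tau_a})_a$, where $a$ runs over the group. Order the blocks group by group, and within a group by decreasing $i$. The prefixes of these words form a tree.

Give every leaf the value $0$. At any other node, let $v$ be the least value of a child. If more than $p^{g'+1}$ children have value $v$, call the node \emph{wide} and give it the value $v$. Otherwise call it \emph{narrow} and give it the value $v+1$. The \emph{block list} of a narrow node consists of the blocks leading to its children of value $v$. Wide nodes, and prefixes outside the tree, have empty block lists.

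Let $v_\tau$ be the value of the root. Along a path the value decreases only when a listed block is used, and then by exactly one. Hence
\begin{equation}\label{hits}
\text{every word uses at least $v_\tau$ listed blocks.}
\end{equation}

\smallskip\noindent\emph{Step 2: a small root value gives a large image.}
Generate a random word $(\xi_1,\xi_2,\dots)$ by always moving to a uniformly chosen child of least value. Its path passes through exactly $v_\tau$ narrow nodes.

A word determines the point $y$ with $y_a=\sum_{i=1}^{d'}x_{a,i+\tau_a}p^{-i}$. Apply $\bC$ to each group of $y$, modulo $1$. This gives a point of $(p^{-d'}\IZ/\IZ)^{qg'}$. Arrange its digits in blocks $\psi_1,\psi_2,\ldots\in\IF_p^{g'}$, in the same order. Carries move from less significant to more significant digits, so
\[
\psi_t=\bC\xi_t+(\text{a function of }\bC,\xi_1,\dots,\xi_{t-1})\pmod p .
\]
For fixed $\bC$, the Shannon entropy therefore satisfies
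\[
\mathcal H(\psi)=\sum_t\mathcal H(\psi_t\mid\psi_{<t})\ge\sum_t\mathcal H(\bC\xi_t\bmod p\mid\xi_{<t}).
\]

Now average over a uniform $\bC$. At a wide node, $\xi_t$ is uniform on more than $p^{g'+1}$ vectors. The collision probability of $\bC\xi_t \bmod p$ then has mean at most $p^{-g'}(1+1/p)$. By Jensen's inequality, the mean entropy is at least $g'\ln p-1/p$. So for some $\bC$,
\[
\mathcal H(\psi)\ge(qd'-v_\tau)\,g'\ln p-qd'/p,
\]
and the output takes at least $e^{\mathcal H(\psi)}$ values.

If $x$ is within $2p^{-d}$ of $x^0\in E$, then $y_a$ is within $3p^{-d'}$ of $p^{\tau_a}x^0_a$. Each output is thus within $3gp\cdot p^{-d'}$ of $\bM_{\tau,\bC}E$. Since $3gp+1\le p^2$, (G2) gives
\begin{equation}\label{value}
D_{k'}(\bM_{\tau,\bC}E)\le v_\tau\,g'\ln p+qd/p .
\end{equation}

\smallskip\noindent\emph{Step 3: the predictor.}
Let $\Lambda$ be a block list, and fix the first $a-1$ entries of a block. Call a digit \emph{popular} if it occurs in place $a$ in at least a fraction $p^{-\kappa}$ of the members of $\Lambda$ with those first entries. If there are no such members, no digit is popular. At most $p^\kappa$ digits are popular.

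For a block in $\Lambda$, the $g$ successive fractions have product $1/|\Lambda|\ge p^{-g'-1}$. So at most $(g'+1)/\kappa$ of its entries are unpopular, and at least $u$ are popular.

Define the list for $(a,i)$ as follows. For each $\tau\in\cT^g$ with $1\le i-\tau_a\le d'$, the digit $x_{a,i}$ sits in one block of the word for $\tau$. Take the digits that are popular in that place, and form the union over $\tau$. The earlier blocks, and the earlier entries of the same block, involve $x_a$ only at positions greater than $i$. So this is a predictor, and its lists have the stated size.

\smallskip\noindent\emph{Step 4: averaging over shifts.}
Suppose that $x\in E_{p^d}$ has $|B_a(x)|\le\beta h$ for all $a$. By \eqref{hits} and Step 3, for every $\tau$ there are at least $v_\tau$ pairs (group, time $i$) at which $i+\tau_a\in B_a(x)$ for at least $u$ coordinates $a$ of the group. The sets $B_a(x)$ do not depend on $\tau$. Apply Lemma \ref{lem:shift} to each $u$-element subset of each group. It follows that some $\tau$ has
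\[
v_\tau\le q\binom gu(\beta^u+u\gamma)\,d .
\]
Inserting this in \eqref{value} proves \eqref{core}.
\end{proof}

\subsection{A first disperser}

\begin{lemma}\label{lem:start}
Fix $\kappa\in(0,1/10)$ and $\ep\in(0,1)$. For large $m$ there is an $(m^{7\kappa},k,\ep)$-disperser of rank one and size $(\ln\ln m)^{\cO(1)}$, with $c\ln m\le k\le\ln m$. Here $c>0$ and the implied constant depend only on $\kappa$ and $\ep$.
\end{lemma}

\begin{proof}
We use Lemma \ref{lem:core} with $q=g'=1$, $\beta=1-\kappa$ and $u=g-u_0$, where $u_0=\lceil2/\kappa\rceil$. Choose the constant $g>u_0$, and then the constant $\gamma$, so that
\[
g^{u_0+1}(\beta^{g-u_0}+g\gamma)\le\ep\kappa/4 .
\]
Let $p$ be a prime between $(\ln\ln m)^{2g/\kappa}$ and twice that number. Put
\[
V=\lceil g/\kappa\rceil,\qquad d=\Big\lceil\frac{\ln m}{V\ln p}\Big\rceil,\qquad h=\lceil(1-\kappa)d\rceil,\qquad k=(d-h-2)\ln p .
\]
For large $m$ we have $|\cT|\le(\ln\ln m)^2$, so the lists have size at most $p^{2\kappa}$. Also $\frac\kappa2d\ln p\le k\le\ln m$, and the right side of \eqref{core} is at most $\ep k$.

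For each $g$-element set $I\subset\{1,\dots,V\}$ let $\theta_I=(p^{-ad})_{a\in I}\in\IT^g$. Let $\Theta$ consist of all the points $\bM_{\tau,\bC}\theta_I$. It has the stated size. Suppose that $D_k(S\theta)>\ep k$ for all $\theta\in\Theta$. We show that $|S|<m^{7\kappa}$.

Let the $a$-th \emph{segment} of $j$ be the first $d$ digits of $jp^{-ad}\bmod1$. The $V$ segments make up the base-$p$ expansion of $j$, so they determine $j$. For $j\in S$, the segments indexed by $I$ form a point of $(S\theta_I)_{p^d}$. Fix the predictor of Lemma \ref{lem:core} for each set $S\theta_I$. Then, for every $j\in S$ and every $I$, some segment $a\in I$ has more than $\beta h\ge(1-2\kappa)d$ listed digits.

Given the other segments in $I$, such a segment has at most $2^dp^{4\kappa d}$ possible values. Indeed, we may specify which positions are listed, and then read the segment from its least significant digit. A listed digit has at most $p^{2\kappa}$ choices, and there are fewer than $2\kappa d$ other digits.

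For each $j\in S$, remove such segments one at a time, always taking $I$ among the remaining ones, until $g-1$ segments are left. There are $\cO(1)$ possible sequences of pairs $(I,a)$. Restoring the segments in reverse order shows that
\[
|S|\le\cO(1)\,p^{gd}\,(2p^{4\kappa})^{Vd}\le\cO(1)\,p^{6\kappa Vd}=m^{6\kappa+o(1)}.\qedhere
\]
\end{proof}

\subsection{Reducing the deficiency}

Let $r_*$ be an integer with $r_*(3/2)^{t-1}\ge10^4t^4$ for all $t\ge1$. Let $\ep_*\le r_*^{-5}$ be a sufficiently small absolute constant.

\begin{lemma}[One round]\label{lem:round}
Let $\ep\le\ep_*$ and $k\ge\ep^{-2}$, and let $g\ge100$ and $r$ be integers with $g^2\le r\le\ep^{-1/5}$. There are $\tilde r$ and $\tilde k$ with
\[
\tfrac32r\le\tilde r\le2r,\qquad\tfrac13k\le\tilde k\le k,\qquad\tilde r\tilde k\ge(1-13/g)\,rk,
\]
and a family of at most $(\ep^{-1}\ln4k)^{100g^4}$ integer $\tilde r\times r$ matrices, with the following property. If $E\subset\IT^r$ has $D_k(E)\le\ep k$, then $D_{\tilde k}(\bM E)\le\ep^4\tilde k$ for some $\bM$ in the family.
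\end{lemma}

\begin{proof}
Keep only the first $qg$ coordinates, where $q=\lfloor r/g\rfloor$, and still call the set $E$. Put $H=\ep^{-1}\ln4k$ and take a prime $p\in[H^{80g^2},2H^{80g^2}]$. Since $g\le k^{1/20}$ and $\ep^{-1}\le\sqrt k$, we have $k\ge10g\ln p$ when $\ep_*$ is small. Use Lemma \ref{lem:core} with
\begin{gather*}
d=\lfloor k/\ln p\rfloor,\qquad h=\lceil d/g\rceil,\qquad g'=g-10,\qquad u=8,\\
\kappa=1-1/g,\qquad\gamma=\ep^8,\qquad\beta=8g^2\ep .
\end{gather*}
The condition on $u$ holds because $g(g-9)\le(g-1)(g-8)$. We have $|\cT|\le H^{17}$, so each list contains at most a fraction
\[
\zeta=H^{17g}p^{-1/g}\le p^{-3/(4g)}
\]
of all digits.

Let $x$ be uniform on the whole grid. Fix all coordinates except $x_a$, and reveal the digits of $x_a$ from the least significant one. Each is listed with conditional probability at most $\zeta$. Since $e/(8g\ep)\le p^{1/(4g)}$ and $d\ln p\ge k/2$, the Chernoff bound gives
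\[
\mathbb P\big(|B_a(x)|\ge8g\ep d\big)\le\Big(\frac{e\zeta}{8g\ep}\Big)^{8g\ep d}\le p^{-4\ep d}\le e^{-2\ep k}.
\]
By (G1), $E_{p^d}$ has density at least $e^{-\ep k}>re^{-2\ep k}$. So some $x\in E_{p^d}$ has $|B_a(x)|\le8g\ep d\le\beta h$ for all $a$. By \eqref{core}, for some $\tau$ and $\bC$,
\[
D_{k'}(\bM_{\tau,\bC}E)\le rk\big[g^8\big((8g^2\ep)^8+8\ep^8\big)+\ep^8\big]\le8^9r^{13}\ep^8k\le\ep^5k .
\]

Now split every coordinate in two by Lemma \ref{lem:split}. This gives $\tilde r=2q(g-10)$ and $\tilde k=k'/2-3$. From $r\ge g^2$ and $k\ge10g\ln p$ we get
\[
\tilde r\ge2r(1-11/g),\qquad2\tilde k\ge(1-1/g)k-10\ln p\ge(1-2/g)k .
\]
The bounds on $\tilde r$ and $\tilde k$ follow, and $\ep^5k\le\ep^4\tilde k$. The number of matrices is at most $|\cT|^gp^{g^2}\le H^{100g^4}$.
\end{proof}

Large groups waste little of the product $rk$, while small groups need few matrices. We therefore use small groups in the last rounds, where $\ln(1/\ep)$ is largest. We also use them in the first rounds, where there are few coordinates.

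\begin{lemma}[Many rounds]\label{lem:iter}
There is an absolute constant $C_1\geq 1$ with the following property. Let $\ep\le\ep_*$, $r_*\le r\le\ep^{-1/5}$, $T\in\IN$, $\tilde\ep=\ep^{4^T}$ and $k\ge1/\tilde\ep$. From an $(N,k,\ep)$-disperser $\Theta$ of rank $r$ one obtains an $(N,\tilde k,\tilde\ep)$-disperser $\tilde\Theta$ of rank $\tilde r$, where
\begin{gather*}
r\le\tilde r\le2^Tr,\qquad\tilde k\le k,\qquad\tilde r\tilde k\ge rk/2,\\
\ln|\tilde\Theta|\le\ln|\Theta|+C_1\big(\ln(1/\tilde\ep)+T^9\ln\ln4k\big).
\end{gather*}
\end{lemma}

\begin{proof}
In round $t=1,\dots,T$ apply Lemma \ref{lem:round} with
\[
\ep_t=\ep^{4^{t-1}},\qquad g_t=100\min(t,T+1-t)^2 .
\]
The rank $r_t$ entering round $t$ satisfies
\[
g_t^2\le r_*(3/2)^{t-1}\le r_t\le2^{t-1}r\le\ep_t^{-1/5}.
\]
The scale satisfies $k_t\ge3^{-T}/\tilde\ep\ge\tilde\ep^{-1/2}\ge\ep_t^{-2}$. So the hypotheses hold in every round. The product $rk$ is multiplied in total by at least
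\[
1-\sum_t\frac{13}{g_t}\ge1-\frac{26}{100}\cdot\frac{\pi^2}6>\frac12 .
\]
The logarithm of the number of composite matrices is at most
\[
\sum_t100g_t^4\big(\ln(1/\ep_t)+\ln\ln4k\big)\le10^{10}\Big(\ln(1/\tilde\ep)\sum_{i\ge1}i^84^{-i}+T^9\ln\ln4k\Big).\qedhere
\]
\end{proof}

\subsection{Completion of the proof}
Enlarging $m$ only strengthens the claim, so let $m=\lfloor n^\alpha\rfloor$. We apply Lemmas \ref{lem:iter} and \ref{lem:cat} twice each. The first pass is cheap and absorbs all dependence on $\alpha$.

\smallskip\noindent\emph{Step 1.}
Apply Lemma \ref{lem:start} with $\kappa=1/(70\alpha)$ and $\ep=\ep_*/(2r_*)$. Split the coordinate into $r_*$ coordinates by Lemma \ref{lem:split}. We obtain an $(n^{1/10},k_1,\ep_*)$-disperser $\Theta_1$ of rank $r_*$ with
\[
r_*k_1\ge2cL,\qquad k_1\le\alpha L,\qquad\ln|\Theta_1|=\cO_\alpha(\ln\ln L),
\]
where $c=c(\alpha)>0$.

\smallskip\noindent\emph{Step 2.}
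Let $J=\lceil1/c\rceil$. Choose a constant $T_1=T_1(\alpha)\ge2$ such that $\ep_2=\ep_*^{4^{T_1}}$ satisfies
\begin{equation}\label{T1}
40\alpha J^2r_*2^{T_1}\le\ep_2^{-1/40}.
\end{equation}
Lemma \ref{lem:iter} gives an $(n^{1/10},k_2,\ep_2)$-disperser $\Theta_2$ of rank $r_2\in[r_*,2^{T_1}r_*]$. It has $r_2k_2\ge cL$, $k_2\le\alpha L$ and $\ln|\Theta_2|=\cO_\alpha(\ln\ln L)$.

Put $\Theta_3=\Theta_2^J$, $r_3=Jr_2$, $Q=\lfloor n^{1/(10r_3)}\rfloor$ and $k_3=\ln Q$. Then $k_3\le k_2$ and $r_3k_3\ge L/20$. Lemma \ref{lem:cat} applies to every $S$ with $|S|\ge n^{1/4}$. A cell that meets $S\theta$ lies in its $1/Q$-neighbourhood. So for some $\theta\in\Theta_3$,
\[
D_{k_3}(S\theta)\le J(\ep_2k_2+r_2\ln3)+J^2\ln|\Theta_2|\le2\alpha J\ep_2L\le40\alpha Jr_3\ep_2k_3\le\ep_2^{1/2}k_3 .
\]
Hence $\Theta_3$ is an $(n^{1/4},k_3,\ep)$-disperser for every $\ep\in[\ep_2^{1/2},\ep_2^{1/8}]$. By \eqref{T1} and $T_1\geq 2$, each such $\ep$ satisfies $\ep\le\ep_*$ and $r_*\le r_3\le\ep^{-1/5}$.

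\smallskip\noindent\emph{Step 3.}
For $n$ large, choose $\ep$ in this interval and $T\in\IN$ with $\ep^{4^T}=1/k_3$. Then $4^T\le\ln L$. Lemma \ref{lem:iter} gives an $(n^{1/4},k_4,1/k_3)$-disperser $\Theta_4$ of rank $r_4$ with
\[
r_4\le r_3\sqrt{\ln L},\qquad r_4k_4\ge L/40,\qquad k_4/k_3\le1,\qquad|\Theta_4|\le L^{2C_1}.
\]
The last bound holds because $\ln|\Theta_3|+C_1T^9\ln\ln4k_3=o(\ln L)$.

\smallskip\noindent\emph{Step 4.}
Let $\Theta=\Theta_4^{40}$ and $R=40r_4$. Then $R\le(\ln L)^{2/3}$ for $n$ large. If $K=Q^R\le n$, then $Q\le e^{k_4}$. If also $|S|\ge n^{1/3}K$, then Lemma \ref{lem:cat} applies with $J=40$. So for some $\theta\in\Theta$, the set $S\theta$ meets at least
\[
3^{-R}e^{-40}L^{-3200C_1}K
\]
cells. Theorem \ref{thm:disp} follows with $C_0=3200C_1+1$. \qed

\section{Limits for arbitrary arrays}\label{sec:lim}

The restricted isometry constant $\delta_s$ of $\bA$ is the least $\delta$ such that $\big|\|\bA Z\|_2^2-\|Z\|_2^2\big|\le\delta\|Z\|_2^2$ for all $Z$ with at most $s$ nonzero entries.

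\begin{theorem}\label{thm:lim}
Let $\bA$ be the matrix \eqref{ARM} for any $n$ antennas in any aperture.
\begin{itemize}
\item[(i)] If $1\le s\le m/2$ and BP recovers every scene of sparsity at most $2s$ from exact data, then $s\ln(m/4s)\le n(n+1)\ln9$.
\item[(ii)] For $1\le s\le m$ and $k=\min\{n,\lfloor\log_{16}(m/s)\rfloor\}$,
\begin{equation}\label{ripfail}
1+\delta_s\ge\frac45\cdot\frac{sk^2}{n^2}.
\end{equation}
\end{itemize}
\end{theorem}

\begin{proof}
(i) We use the following result of \cite{FPRU}; see \cite[Theorem 10.11]{FR}. If every $2s$-sparse vector of $\IR^m$ minimizes the $\ell^1$ norm among real vectors with the same $M$ real linear measurements, then $M\ge s\ln(m/4s)/\ln9$. By symmetry, $\bA$ has at most $n(n+1)/2$ distinct rows. Their real and imaginary parts give $M=n(n+1)$.

(ii) Divide the unit circle into $16$ equal arcs. Classify the sites $j$ by the arcs that contain $\phi_{\bb_1}(j),\dots,\phi_{\bb_k}(j)$. Since $m/16^k\ge s$, one class contains a set $S$ of $s$ sites. For $i,l\le k$, the numbers $\phi_{\bb_i}(j)\phi_{\bb_l}(j)$ with $j\in S$ lie in an arc of angle $\pi/4$. So $k^2$ entries of $\bA\mathbf 1_S$ have modulus at least $s\cos(\pi/8)/n$. Since $\cos^2(\pi/8)>4/5$, this gives \eqref{ripfail}.
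\end{proof}

Either uniform recovery or $\delta_s<1$ forces $s\le n^2$. When $m\ge n^3$ this gives $\ln(m/s)\ge\frac13\ln m$, and Result B follows. A log-square obstruction to the RIP, for matrices with independent exponential entries, appears in \cite{ALPT}.

\begin{remark}
Neither coherence nor the RIP of $\bA$ explains Theorem \ref{thm:main}. Fix $\theta\in\Theta$ and divide $\IT^R$ into $(32RQ_1)^R\le n$ equal cubes. As $m\ge n^2$, one cube contains $j\theta$ for at least $n$ sites. On these sites, the phase of each antenna $\bb(\nu\cdot\theta)$ varies by at most $1/32$ of a turn. The proof of \eqref{ripfail} then applies with $k=K_1$ and any $s\le n$, also after the small final displacement.

Hence $\delta_s\ge1$ already for some $s=L^{\cO(1)}$. The coherence of $\bA$ is at least $\delta_s/s\ge L^{-\cO(1)}$, compared with $\cO(L/n)$ for the sensor ensemble \cite{FYS}.
\end{remark}

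\section{Conclusions}

In the paraxial Born model on lattices of polynomial size, the quadratic rate of response matrix imaging does not require the scene to be random or fixed in advance. With half of the antennas at designed positions, BP recovers all scenes of $n^2/(\ln n)^C$ scatterers. No array can exceed order $n^2/\ln m$ when $m\ge n^3$.

Two limitations should be kept in mind. First, the exponent $C$ and the threshold $n_0(\alpha)$ given by the proof are very large, so the theorem identifies a growth rate and is not a practical layout. Second, the result does not cover arrays drawn entirely from the sensor ensemble. The question in \cite{FYS,HRS} of a nearly quadratic RIP for those arrays is not settled here, although Theorem \ref{thm:lim} shows that its order could not exceed $n^2/(\ln m)^2$ in the range of Result B.

\appendix

\section{Restricted isometry property of the random antennas}\label{app:rip}

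We use the following form of the Rudelson--Vershynin estimate \cite{RV}.

\begin{proposition}[{\cite[Theorem 12.31]{FR}}]
There is an absolute constant $C_2$ with the following property. Sample an orthonormal system of $m$ functions, each bounded by $1$, at $n_1$ independent points drawn from the orthogonality measure. If $0<\delta<1$ and $n_1\ge C_2\delta^{-2}s_1\ln^4m$, then with probability at least $1-m^{-\ln^3m}$ the sampling matrix divided by $\sqrt{n_1}$ has $\delta_{s_1}\le\delta$.
\end{proposition}

Under \eqref{aperture}, the functions $\bb\mapsto\phi_\bb(j)$ are orthonormal for the uniform distribution on the aperture. Since $\ln m\le\alpha L$, the proposition applies to $\bPhi$ with $\delta=1/2$ and $s_1=\lfloor n/L^5\rfloor$, for $n$ large.

Split $V\in\IC^m$ into blocks $V_0,V_1,\dots$ of $s_1$ entries, in decreasing order of modulus. Then $\sum_{i\ge1}\|V_i\|_2\le\|V\|_1/\sqrt{s_1}$, and
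\[
\|V_0\|_2\le\sqrt2\,\|\bPhi V_0\|_2\le\sqrt2\,\|\bPhi V\|_2+\sqrt3\sum_{i\ge1}\|V_i\|_2 .
\]
Adding $\sum_{i\ge1}\|V_i\|_2$ to both sides gives \eqref{inner}.

\end{document}
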